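\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hs}{h^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}
\newcommand{\lev}{\operatorname{rank}}

\title{\bf Pinned Weighted Difference Approximation of Value Functions:\\
The Optimal Rate from a Single Recurrent Policy}
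\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration for a Markov decision process (MDP) is slow when the discount factor $\alpha$ is near $1$. Chow and Qin proved that a weighted difference of two successive iterates has error $O((\alpha\beta)^k/(1-\alpha))$ with $\beta<1$, provided that all policies, stationary or not, satisfy a common ergodicity condition. We obtain the same rate per evaluation of the Bellman operator when just one optimal policy returns quickly to a known state. That policy may be periodic or tied with others, and the remaining policies are unrestricted. The price is an additive delay that does not grow with the number of states, with inverse action gaps, or with $1/(1-\alpha)$. We prove that no algorithm based on Bellman evaluations has a better dimension-free rate, and that without the known state none improves on the rate $\alpha$. A slower variant needs no ergodicity at all. The bounds carry over to $Q$-functions and greedy policies.
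\end{abstract}

\section{Introduction}
A controller that acts often faces a discount factor $\alpha$ close to $1$, and the error $\alpha^k$ of value iteration (VI) then decays too slowly to be useful. Chow and Qin \cite{CQ} proposed to apply the weighted difference
\[
W[f]=\frac{T[f]-\alpha f}{1-\alpha}
\]
to the iterate $f=T^k[V_0]$, where $T$ is the Bellman operator. Their Theorem~III.1 gives
\begin{equation}\label{eq:CQ}
\|W[T^k[V_0]]-\Vs\|_\infty\le \frac{2C_D(\alpha\beta_0)^k}{1-\alpha},\qquad \beta_0=(1-\rho)^{1/D},
\end{equation}
where $C_D$ is at least the span of $V_0-\Vs$. The proof requires a state $z$, an integer $D$ and a number $\rho\in(0,1)$ such that
\begin{equation}\tag{E}\label{eq:E}
\Pb^\pi_x(x_D=z)\ge\rho\quad\text{for every initial state }x,
\end{equation}
simultaneously for \emph{all} time-varying policies $\pi$. This fails as soon as one state other than $z$ offers the option of waiting, however unattractive that option is. Removing the restriction was left open in \cite{CQ}.

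We show that the rate in \eqref{eq:CQ} can be kept when \eqref{eq:E} is imposed on a single optimal policy. The estimate is still $W[f]$, but $f$ now comes from an iteration whose value at $z$ is pinned. Our results are these.
\begin{itemize}
\item If the return time to $z$ under one optimal policy has a bounded moment $\Ex\,\beta^{-\tau}$, the error after $k$ Bellman evaluations is at most $2C_0(\alpha\beta)^{k-K}/(1-\alpha)$. Here $C_0$ bounds the initial span error and $K$ is a dimension-free delay (Theorem~\ref{thm:main}). In particular, \eqref{eq:E} for one optimal policy gives accuracy $\epsilon$ in $(1+o(1))\ln(1/\epsilon)/\ln(1/(\alpha\beta_0))$ evaluations (Corollary~\ref{cor:E}).
\item This count is optimal, including its leading constant, among all randomized algorithms that access the MDP through $T$. Knowledge of $z$ is necessary, and no post-processing of classical VI can give the result (Theorem~\ref{thm:lower}).
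\item With several reference states, a simpler scheme converges geometrically on every finite MDP, at a rate set by the hitting times of one optimal policy (Theorem~\ref{thm:multi}).
\end{itemize}

\subsection{Related Literature}
Relative VI and extrapolation from the Bellman residual go back to White \cite{White} and MacQueen \cite{MacQueen}; see \cite{Puterman}. Their global rates rest on span contraction under arbitrary switching of policies, which is also the viewpoint of the joint spectral radius analysis in \cite{DLee}. Three lines of work are closest to ours.
\begin{itemize}
\item Zurek and Chen \cite{ZC} prove that restarted Halpern iteration solves weakly communicating average reward problems at rate $\exp(-ck/\kappa)$, where $\kappa$ is a condition number of the Bellman equation. They bound $\kappa$ by the largest mixing time of a stationary policy, and by a hitting time of an optimal policy when that policy is irreducible. Our hypothesis places no bound on $\kappa$ (Remark~\ref{rem:examples}), and we determine the constant in the exponent.
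\item Morton and Wecker \cite{MW} and Schweitzer and Federgruen \cite{SF} obtain asymptotic geometric rates for a fixed MDP. Mustafin, Sheng and Baumann \cite{MSB} assume only a unique, unichain and aperiodic optimal policy, but their factor depends on the action gap and on the number of states. Our bound is uniform in both.
\item Bertsekas \cite{Bertsekas} combines VI for a shortest path problem ending at $z$ with a one-dimensional search for the gain. Akian, Gaubert, Qu and Saadi \cite{AGQS} use a deflation with rate $1-1/H_{\max}$, where $H_{\max}$ is the largest mean hitting time of $z$ over all policies. Both require $z$ to be recurrent under every policy.
\end{itemize}
Several of our tools are borrowed. The pinned operator is the discounted form of the one in \cite{Bertsekas}. Guessing and testing the value of a state also appears in \cite{CJSS}. Truncating a shortest path problem at the hitting time of its optimal policy is used in \cite{CEMR}. The fact that a convex function is nearly affine around a random point is used as in \cite{LSV}. Our lower bounds follow the resisting oracle method \cite{NY}; lower bounds for MDP algorithms that obey a linear span condition are in \cite{GG,LR23,LR25}.

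\subsection{Paper Organization}
Section~\ref{sec:setup} fixes notation and states our assumption. Section~\ref{sec:main} presents the scheme and the main theorem, which is proved in the Appendix. Section~\ref{sec:erg} relates the theorem to \eqref{eq:E} and treats multichain policies. Section~\ref{sec:Q} covers $Q$-functions, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Problem Setup}\label{sec:setup}
The MDP has finite state and action sets $\cS$ and $\cA$, transition probabilities $P_a(x,y)$, rewards $R_a(x,y)\in[0,R_{\max}]$ and discount factor $\alpha\in(0,1)$. The optimal value function $\Vs$ is the fixed point of
\[
T[V](x)=\max_{a\in\cA}\sum_y P_a(x,y)\big(R_a(x,y)+\alpha V(y)\big).
\]
We work in exact arithmetic and measure cost by the number of evaluations of $T$. Scalars are identified with constant vectors. Inequalities and minima of vectors are taken coordinatewise. Write $\|V\|_d=\max V-\min V$, let $Q^\star$ be the optimal $Q$-function, and put $\Delta_a(x)=\Vs(x)-Q^\star(x,a)\ge0$.

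Every entry of $T[f]-\Vs$ lies between $\alpha\min(f-\Vs)$ and $\alpha\max(f-\Vs)$. Since $(1-\alpha)(W[f]-\Vs)=(T[f]-\Vs)-\alpha(f-\Vs)$, we have
\begin{equation}\label{eq:W}
\|W[f]-\Vs\|_\infty\le\frac{\alpha}{1-\alpha}\|f-\Vs\|_d .
\end{equation}

Fix a reference state $z$. As in \cite{CQ}, the bias and the gain are $\hs=\Vs-\Vs(z)$ and $\ls=(1-\alpha)\Vs(z)$, so that $T[\hs]=\hs+\ls$. MacQueen's bounds \cite{MacQueen} state that every entry of $(1-\alpha)(\Vs-f)$ lies between the extreme entries of $T[f]-f$. In particular,
\begin{equation}\label{eq:MQ}
\min(T[f]-f)\le\ls\le\max(T[f]-f)\qquad\text{if }f(z)=0.
\end{equation}

Let $\tau=\min\{t\ge1:x_t=z\}$ and $N_a(x,y)=\alpha P_a(x,y)\one\{y\ne z\}$. Given a stationary optimal policy $\mu^\star$, let $N$ be the matrix whose row $x$ is row $x$ of $N_{\mu^\star(x)}$. Then $N^t\one(x)=\alpha^t\Pb_x^{\mu^\star}(\tau>t)$, which is nonincreasing in $t$.

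\begin{assumption}\label{as}
A state $z$, a number $\beta\in(0,1)$ and an integer $B$ are given such that some stationary optimal policy $\mu^\star$ satisfies
\[
\sum_{t\ge0}\beta^{-t}\,\Pb_x^{\mu^\star}(\tau>t)\le B\qquad\text{for all }x\in\cS .
\]
\end{assumption}

The policy itself is not known. With $\sigma=\alpha\beta$, the assumption reads $\sum_t\sigma^{-t}N^t\one\le B$. We enlarge $B$, if necessary, so that
\begin{equation}\label{eq:B}
B\ge\max\{1/\sigma,\ 1/(1-\sigma)\}\ge2 .
\end{equation}
For $\alpha\ge1/2$ it suffices that $B\ge\max\{2/\beta,1/(1-\beta)\}$, which does not involve $\alpha$.

\section{Pinned Weighted Difference Approximation and Its Convergence Properties}\label{sec:main}
Let $f^\circ$ be $f$ with its entry at $z$ replaced by $0$. The \emph{pinned operator at level} $u\in\mathbb R$ is
\[
T_u[f]=T[f^\circ]-u .
\]
It is nondecreasing and sup-norm nonexpansive in $f$. The equation $T[\hs]=\hs+\ls$ and the definition of $\Delta_a$ give
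\begin{equation}\label{eq:id}
\hs-T_u[f]=u-\ls+\min_a\{\Delta_a+N_a(\hs-f)\}.
\end{equation}
Using $\Delta_a\ge0$ for the first line below, and choosing the actions of $\mu^\star$ for the second, we obtain
\begin{align}
\hs-T_u[f]&\ge u-\ls\qquad\text{if }f\le\hs,\label{eq:P1}\\
\hs-T_u[f]&\le u-\ls+N(\hs-f).\label{eq:P2}
\end{align}
So iterates that start below $\hs$ stay there while the level is at least $\ls$, and their error is then controlled by $\mu^\star$ alone. The difficulty is to lower the level toward the unknown $\ls$ quickly without crossing it. We first do so at a cruder rate.

\begin{quote}
{\bf Bracketing Scheme.} The input is a vector $f$, a number $E>0$ with $\|f-\hs\|_\infty\le E$, and an integer $H\ge1$. Put $g_0=f-E$ and $d_j=2E(2/3)^j$. Let $[\lo_0,\hi_0]$ be the interval of length $d_0$ centered at $T[f^\circ](z)$. At stage $j=0,1,\dots$, test whether
\[
T_u^{6H}[g_j](z)\ge0,\qquad u=\lo_j+d_j/3 .
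\]
If so, delete the lowest third of the interval; otherwise delete the highest third. Call the result $[\lo_{j+1},\hi_{j+1}]$, and put $g_{j+1}=T_{\hi_{j+1}}^{3H}[g_j]$.
\end{quote}

\begin{lemma}\label{lem:br}
The pair $(g_j,\lo_j)$ costs $1+9Hj$ evaluations, and $\lo_j\le\ls$ in every MDP. Suppose also that an optimal policy $\mu^\star$ never leaves a set $\cC\ni z$, and that $\sum_tN^t\one\le H$ on $\cC$. Then
\[
\ls\le\hi_j=\lo_j+d_j,\qquad g_j\le\hs\ \text{ on }\cS,\qquad \hs-g_j\le2Hd_j\ \text{ on }\cC .
\]
\end{lemma}

\begin{proof}
All claims hold for $j=0$, since $T[\hs](z)=\ls$. If the trial level $u$ at stage $j$ exceeds $\ls$, so do $\hi_1,\dots,\hi_j$. Then \eqref{eq:P1} gives $g_j\le\hs$ and $T_u^{6H}[g_j](z)<0$. Hence the lower endpoint never passes $\ls$.

Now assume the remaining claims at stage $j$, and write $n_t=N^t\one(z)$. If $\ls$ lies in the highest third, then $u-\ls\le-d_j/3$, and \eqref{eq:P2} yields
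\[
-T_u^{6H}[g_j](z)\le-\frac{d_j}{3}\sum_{t<6H}n_t+2Hd_j\,n_{6H}\le0 .
\]
That third is therefore kept, so $\ls\le\hi_{j+1}$ in all cases. By \eqref{eq:P1}, $g_{j+1}\le\hs$. On $\cC$ we have $N^{3H}\one\le1/3$, because $N^t\one$ is nonincreasing with sum at most $H$. So \eqref{eq:P2} gives $\hs-g_{j+1}\le Hd_{j+1}+\frac23Hd_j=2Hd_{j+1}$ on $\cC$.
\end{proof}

Bracketing loses a constant factor, or more, in the exponent, because it waits for each change of level to take effect. To lose nothing, we must infer $\ls$ from the entry at $z$ while earlier levels still influence it. After rescaling, this influence is an unknown concave function of the recent levels. We keep the levels near a random periodic pattern, where the function is almost affine, and we measure its slopes once and reuse them. The function changes as the error shrinks, since nearly optimal actions drop out. However, it changes monotonically and stays bounded. This limits the number of times the slopes must be measured, whatever the action gaps are.

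Let $I$ be the least integer $I\ge B$ with
\begin{equation}\label{eq:I}
16B^2\Big(1-\frac1{4B}\Big)^{I-1}\le\frac1{300B^3I^3},
\end{equation}
so that $I=O(B\ln B)$. Define
\[
r=\frac1{100B^2I^2},\quad \xi=\frac rI,\quad \eta=\frac{\xi}{3B}=\frac1{300B^3I^3},\quad L=25B^5,\quad \Gamma=\{2,2+r,\dots,3-r\}.
\]
The unit vectors of $\mathbb R^I$ are $e_0,\dots,e_{I-1}$.

\begin{quote}
{\bf Pinned Weighted Difference (PWD) Scheme.} The input is $V_0$ and a number $C_0>0$ with $\|V_0-\Vs\|_d\le C_0$. The scheme holds a pair $(f,w)$, initially $(V_0-V_0(z),\,C_0/L)$, and its estimate of $\Vs$ is $W[f]$. It performs successive \emph{runs}. Within a run, $w_k=\sigma^kw_0$, where $w_0$ is the value of $w$ when the run begins.

\emph{1. Refine.} Apply bracketing to $f$ with $E=Lw_0$ and $H=B$. Continue until Lemma~\ref{lem:br}, with $\cC=\cS$, provides a vector $f_0\le\hs$ and a scalar $\ell_0$ with
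\begin{equation}\label{eq:ref}
\max\{\|f_0-\hs\|_\infty,\ |\ell_0-\ls|\}\le\frac{\eta\, w_I}{3(I+1)} .
\end{equation}

\emph{2. Calibrate.} Draw $b_1,\dots,b_I$ independently and uniformly from $\Gamma$, and extend this \emph{pattern} with period $I$. For $k\ge I$ let $b^{(k)}=(b_k,b_{k-1},\dots,b_{k-I+1})$. For $c\in\mathbb R^I$ let
\[
\widetilde\Phi(c)=-\frac1{w_I}\big(T_{\ell_0+c_0w_I}\circ T_{\ell_0+c_1w_{I-1}}\circ\dots\circ T_{\ell_0+c_{I-1}w_1}\big)[f_0](z).
\]
For one period of $k$, compute $\widetilde\Phi(b^{(k)})$ and the weights
\[
q_{k,i}=\frac{\sigma^i}{r}\Big(\widetilde\Phi(b^{(k)}+re_i)-\widetilde\Phi(b^{(k)})\Big),\qquad0\le i<I .
\]

\emph{3. Iterate.} For $k=1,2,\dots$ compute $f_k=T_{\ell_k+b_kw_k}[f_{k-1}]$, where $\ell_1=\dots=\ell_I=\ell_0$ and
\begin{equation}\label{eq:est}
\ell_{k+1}=\frac{f_k(z)+w_k\widetilde\Phi(b^{(k)})+\sum_iq_{k,i}\ell_{k-i}}{\sum_iq_{k,i}},\qquad k\ge I .
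\end{equation}
\emph{Accept} step $k$, and set $(f,w)=(f_k,w_k)$, if
\begin{equation}\label{eq:test}
|\ell_k-\ell_{k-1}|\le2\xi w_{k-1}\quad\text{and}\quad\|f_k-f_{k-1}^\circ\|_\infty\le4Bw_{k-1}.
\end{equation}
Otherwise begin a new run.
\end{quote}

The definition gives $q_{k,0}=1$, and monotonicity of $T$ gives $q_{k,i}\ge0$. Thus the denominator in \eqref{eq:est} is at least $1$. For $V_0=0$ one may take $C_0=BR_{\max}$. Indeed, $\hs=\sum_tN^t(R^\star-\ls)$, where $R^\star$ is the expected one-step reward of $\mu^\star$, so $-B\ls\le\hs\le B(R_{\max}-\ls)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} and \eqref{eq:B} hold. Let $f^{(k)}$ be the vector held by the PWD scheme after $k$ evaluations of $T$, counting those in all three steps, and put $V_{k+1}=W[f^{(k)}]$. Let $K$ be the number of evaluations, over the whole infinite execution, that are not accepted steps. Then $\Ex K\le c_\ast B^{12}$ for an absolute constant $c_\ast$, and for all $k\ge0$,
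\begin{equation}\label{eq:main}
\|f^{(k)}-\Vs\|_d\le2C_0(\alpha\beta)^{k-K},\qquad
\|V_{k+1}-\Vs\|_\infty\le\frac{2C_0(\alpha\beta)^{k-K}}{1-\alpha}.
\end{equation}
Both bounds hold surely with $k-K$ replaced by the number of steps accepted so far. If the patterns are taken cyclically from a list of $\Gamma^I$, the scheme is deterministic and \eqref{eq:main} holds with $K\le\exp(O(B\ln^2B))$.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
The scheme counts its accepted steps, so it always has a certified error bound. Randomness affects only the running time. The bound on the delay is large, and the theorem is meant for high accuracy. For moderate accuracy, bracketing alone has small constants: with $\cC=\cS$, the vector $g_j+\lo_j/(1-\alpha)$ is within $(2H+1/(1-\alpha))d_j$ of $\Vs$ after $1+9Hj$ evaluations.
\end{remark}

\begin{remark}\label{rem:examples}
Two examples on $\cS=\{z,x\}$, with $0<\delta\le1/4$, separate Theorem~\ref{thm:main} from earlier bounds. Recall that \eqref{eq:E} bounds the modulus of the second eigenvalue of a stationary policy by $\beta_0$.

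First, let a reset action earn $\delta$ and lead to $x$ with probability $\delta$, and otherwise to $z$. At $x$ one may also wait, earning $0$. Resetting is optimal and irreducible, with $\Pb(\tau>t)=\delta^t$, so $\beta=1/2$ and $B=4$ work for all $\alpha\ge1/2$. The waiting policy forces $\beta_0\ge1-\delta$ in \eqref{eq:CQ}. The undiscounted Bellman equation has only constant solutions, while the indicator of $x$ has a residual of span $2\delta$. Hence the condition number of \cite{ZC} is at least $1/(2\delta)$.

Second, consider the chain that moves from $x$ to $z$ surely, and from $z$ to $x$ with probability $1-\delta$. Again $\beta_0\ge1-\delta$. But $\tau\le2$, so every $\beta\in(0,1)$ is admissible, with $B$ independent of $\delta$.
\end{remark}

\section{The Connection with Ergodicity and Hitting Times}\label{sec:erg}
We first specialize Theorem~\ref{thm:main} to the hypothesis of \cite{CQ}, imposed on one policy only.

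\begin{corollary}\label{cor:E}
Let $\alpha\ge1/2$, and let one stationary optimal policy satisfy \eqref{eq:E} with known $z,\rho,D$. Suppose $\Lambda=\ln\frac{2C_0}{(1-\alpha)\epsilon}\ge1$. Then the PWD scheme returns $V$ with $\|V-\Vs\|_\infty\le\epsilon$ after an expected number of evaluations at most
\[
\frac{\Lambda}{\ln(1/(\alpha\beta_0))}+C\Lambda^{12/13},
\]
where $C$ depends only on $\rho$ and $D$.
\end{corollary}

\begin{proof}
The Markov property gives $\Pb_x(\tau>t)\le(1-\rho)^{\lfloor t/D\rfloor}\le\beta_0^t/(1-\rho)$. Take $\theta=\frac12\Lambda^{-1/13}$ and $\beta=\beta_0^{1-\theta}$. The sum in Assumption~\ref{as} is at most $1/((1-\rho)(1-\beta_0^\theta))$. Also $1/\sigma\le2/\beta_0$ and $1/(1-\sigma)\le1/(1-\sqrt{\beta_0})$. So $B=O(1/\theta)$ is admissible, with a constant depending only on $\rho$ and $D$. Stop after $\lceil\Lambda/\ln(1/\sigma)\rceil$ accepted steps. Since $\ln(1/\sigma)\ge(1-\theta)\ln(1/(\alpha\beta_0))$, the expected cost is at most $(1+2\theta)\Lambda/\ln(1/(\alpha\beta_0))+2+O(\theta^{-12})$.
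\end{proof}

The first term is the count that \eqref{eq:CQ} gives, with $C_0$ in place of $C_D$, when all policies satisfy \eqref{eq:E}.

An optimal policy may also have several recurrent classes. Each class is closed under that policy, so the classes can be handled separately.

\begin{theorem}\label{thm:multi}
Consider any finite MDP and a stationary optimal policy $\mu^\star$. Let $Y$ consist of one state from each recurrent class of $\mu^\star$, and let $\tau_Y=\min\{t\ge1:x_t\in Y\}$. Suppose we are given a set $Z\supseteq Y$ and an integer
\[
H\ge\max_x\Ex_x^{\mu^\star}\sum_{t<\tau_Y}\alpha^t .
\]
Then, for each $j\ge1$, at most $13|Z|Hj$ evaluations of $T$ yield deterministically a vector $U$ with
\[
0\le\Vs-U\le\frac{3R_{\max}}{(1-\alpha)^2}\Big(\frac23\Big)^j .
\]
\end{theorem}

\begin{proof}
Put $E=R_{\max}/(1-\alpha)$. For each $z\in Z$, perform $j$ stages of bracketing with reference state $z$ and $f=0$, and set $G(z)=\lo_j/(1-\alpha)$. Set $G=0$ outside $Z$. Lemma~\ref{lem:br} gives $G\le\Vs$. For $z\in Y$, its second part applies with $\cC$ the class of $z$, and gives $\Vs(z)-G(z)\le\epsilon_j:=d_j/(1-\alpha)$.

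Now let $U_0=0$ and $U_{t+1}=T[\max(U_t,G)]$. Then $U_t\le\Vs$ and
\[
\Vs-U_{t+1}\le\alpha P_{\mu^\star}\big(\Vs-\max(U_t,G)\big).
\]
Let $N_Y$ be $\alpha P_{\mu^\star}$ with the columns in $Y$ set to zero. Induction gives $\Vs-U_t\le\epsilon_j+EN_Y^t\one$. As in Lemma~\ref{lem:br}, $N_Y^{3H}\one\le1/3$. So $U=U_{3Hj}$ has error at most $\epsilon_j+3^{-j}E$, which implies the claim. The cost is $|Z|(1+9Hj)+3Hj\le13|Z|Hj$.
\end{proof}

The choice $Z=\cS$ is always allowed. So is $H=\lceil\max_x\Ex^{\mu^\star}_x\tau_Y\rceil$, which is finite and depends only on the transition matrix of $\mu^\star$. Theorem~\ref{thm:multi} therefore has no ergodicity hypothesis.

\section{$Q$-Functions and Greedy Policies}\label{sec:Q}
Let $F[Q](x,a)=\sum_yP_a(x,y)(R_a(x,y)+\alpha\max_{a'}Q(y,a'))$. Regard $f^{(k)}$ as a $Q$-function that does not depend on the action, and define
\[
Q_{k+2}=\frac{F^2[f^{(k)}]-\alpha F[f^{(k)}]}{1-\alpha},\qquad \mu_k(x)\in\arg\max_aF[f^{(k)}](x,a).
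\]

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, both $\|Q_{k+2}-Q^\star\|_\infty$ and the policy loss $\|\Vs-V_{\mu_k}\|_\infty$ are at most $2\alpha C_0(\alpha\beta)^{k-K}/(1-\alpha)$.
\end{theorem}

\begin{proof}
Expanding $F$ gives $Q_{k+2}(\cdot,a)-Q^\star(\cdot,a)=\alpha P_a(V_{k+1}-\Vs)$. Let $\Delta(x)=\Delta_{\mu_k(x)}(x)$. Greediness gives
\[
\Delta\le\alpha(P_{\mu^\star}-P_{\mu_k})(\Vs-f^{(k)})\le\alpha\|f^{(k)}-\Vs\|_d ,
\]
and $\Vs-V_{\mu_k}=\sum_t\alpha^tP_{\mu_k}^t\Delta$. Both claims now follow from \eqref{eq:main}.
\end{proof}

\section{Worst-Case Examples}\label{sec:lower}
Here an \emph{algorithm} knows $\cS$ and $\alpha$, evaluates $T$ at $k$ adaptively chosen vectors, and outputs $\widehat V$. It may randomize and compute without restriction, but it has no other access to $P$ or $R$.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\alpha$, $\rho$, $D$ and an algorithm. In each case below there is an MDP with $R_{\max}=1$ on which $\|\widehat V-\Vs\|_\infty\ge\epsilon_k$ with probability at least $1/3$.
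\begin{enumerate}
\item[(a)] All policies satisfy \eqref{eq:E}, the state $z$ is known, and $\epsilon_k=\frac12(\alpha\beta_0)^k$.
\item[(b)] $D=1$, all policies satisfy \eqref{eq:E}, the state $z$ is known, and $\epsilon_k=\dfrac{(1-\alpha\beta_0)(\alpha\beta_0)^{k+1}}{2(1-\alpha)}$.
\item[(c)] An optimal policy moves from every state to $z$ in one step, but $z$ is disclosed only after the last evaluation, and $\epsilon_k=\dfrac{\alpha^k}{2(1-\alpha^{k+1})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build one random MDP with discount factor $\gamma\in(0,1)$. Its state set $X$ has $(3k)^k$ elements. Choose $X=X_0\supset X_1\supset\dots\supset X_k=\{x^\star\}$, where $X_i$ is a uniformly random subset of $X_{i-1}$ of relative size $1/(3k)$. Let $\lev(x)=\max\{i:x\in X_i\}$. Put
\[
\delta=\frac{\gamma^k(1-\gamma)}{1-\gamma^{k+1}},\qquad p_0=1,\qquad p_i=\gamma(p_{i-1}-\delta)\quad(1\le i<k),
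\]
and choose $p_k$ independently and uniformly from $\{0,\delta\}$. The value of $\delta$ makes $\gamma(p_{k-1}-\delta)=\delta$. Reading the recursion backward gives $1=p_0\ge\dots\ge p_k\ge0$. The actions are the elements of $X$. At $x$, action $y$ moves to $y$. It earns $1$ if $\lev(y)<\lev(x)$, and $1-p_{\lev(x)}$ otherwise.

Always moving to $x^\star$ has value $V'(x)=(1-\gamma p_k)/(1-\gamma)-p_{\lev(x)}$, and this is optimal. Indeed, from rank $i$, a move that does not lower the rank earns the same reward and reaches a state of no greater value. A move that lowers the rank gains at most $p_i-\gamma(p_{i-1}-p_k)\le0$. The two possible values of $V'(x^\star)=(1-p_k)/(1-\gamma)$ differ by $\gamma^k/(1-\gamma^{k+1})$.

The Bellman operator is
\[
T'[V](x)=\max\Big\{1+\gamma\max_{\lev(y)<\lev(x)}V(y),\ \ 1-p_{\lev(x)}+\gamma\max V\Big\},
\]
where an empty maximum is $-\infty$. For $1\le i\le k$, let $T'_i[V]$ equal $1+\gamma\max V$ on $X_i$ and $T'[V]$ elsewhere. This operator depends only on $X_1,\dots,X_i$, and not on $p_k$. It agrees with $T'$ at every $V$ that has a maximizer outside $X_i$.

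Simulate the algorithm, answering query $i$ with $T'_i$. That query depends only on $X_1,\dots,X_{i-1}$ and the algorithm's coins. Its first maximizer, in a fixed ordering of $X$, therefore lies in $X_i$ with probability at most $1/(3k)$. With probability at least $2/3$, the simulation is thus the true execution for both values of $p_k$. On this event the output is the same for both values, even if $x^\star$ is then disclosed. So, with probability at least $1/3$, its error at a given state is at least half the gap between the two optimal values there. Averaging gives a fixed instance with this property.

For (c), take $\gamma=\alpha$ and $z=x^\star$.

For (a) and (b), take $\gamma=\alpha\beta_0$ and add a known state $z$. Divert each move to $z$ with probability $1-\beta_0$, keeping its reward, and use the discount factor $\alpha$. On $X$ the new operator is $T'[V|_X]+\alpha(1-\beta_0)V(z)$. In both cases its entry at $z$ will be a known function of $V$, so the same simulation applies.

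In (a), make $z$ absorbing with reward $0$. Then \eqref{eq:E} holds because $1-\beta_0^D=\rho$, and $\Vs=V'$ on $X$.

In (b), give $z$ the actions and rewards of a state of rank $0$. Then $\Vs=V'+s$ on $X$ and $\Vs(z)=\gamma V'(x^\star)+s$, where $s=\alpha\rho\Vs(z)/(1-\gamma)$. Since $1-\gamma-\alpha\rho=1-\alpha$, this gives $\Vs(z)=\gamma(1-p_k)/(1-\alpha)$. The gap is $\gamma\delta/(1-\alpha)\ge2\epsilon_k$.
\end{proof}

By (a), accuracy $\epsilon$ with probability $3/4$ requires at least $\ln(1/(2\epsilon))/\ln(1/(\alpha\beta_0))$ evaluations. Corollary~\ref{cor:E}, with Markov's inequality applied to $K$, matches this up to a factor $1+o(1)$ as $\epsilon\to0$. Hence, for known $z$, the optimal rate is $\alpha\beta_0$ whether \eqref{eq:E} holds for all policies or for one optimal policy.

Part (b) shows that the factor $1/(1-\alpha)$ is needed. Part (c) shows that \eqref{eq:CQ} itself does not extend to our hypothesis, and that no other function of the classical iterates can replace it. The examples grow with $k$, so these statements concern bounds that, like \eqref{eq:CQ} and \eqref{eq:main}, do not depend on $|\cS|$.

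\section{Conclusions and Future Work}\label{sec:conc}
The rate of the weighted difference approximation can be obtained from the recurrence of a single optimal policy, and it is the best dimension-free rate that Bellman evaluations allow. The scheme needs a reference state, which is unavoidable in this model, and bounds $\beta$ and $B$ on the return time. We have not optimized the delay $O(B^{12})$ or tested the scheme numerically. It remains open whether a deterministic scheme can have polynomial delay, whether the exact rate can be reached without knowing $\beta$ and $B$, and what the exact rate is with several reference states.

\section*{Appendix}
\noindent{\bf Proof of Theorem~\ref{thm:main}.} Step~1 proves the error bounds. Steps~2--5 bound the delay. The index $k$ counts steps within a run unless we say otherwise.

\medskip\noindent\emph{Step 1: the pair $(f,w)$ always satisfies $\|f-\hs\|_\infty\le Lw$.}
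This holds initially, because $f-\hs$ vanishes at $z$ and has span at most $C_0$. Suppose it holds when a run begins, so that \eqref{eq:ref} is valid. Suppose steps $1,\dots,k$ are accepted, and write $u_j=\ell_j+b_jw_j$ and $d=|\ell_k-\ls|$.

We have $T[f_{k-1}^\circ]-f_{k-1}^\circ=u_k+f_k-f_{k-1}^\circ$. So \eqref{eq:MQ}, \eqref{eq:test} and \eqref{eq:B} give $|u_k-\ls|\le4Bw_{k-1}\le4B^2w_k$, and hence $d\le5B^2w_k$. The first test in \eqref{eq:test} gives $|\ell_j-\ell_k|\le2\xi w_j/(1-\sigma)\le w_j$ for $j\le k$. As $b_j\in[2,3]$,
\[
w_j-d\le u_j-\ls\le4w_j+d\qquad(1\le j\le k).
\]
Iterating \eqref{eq:P2}, and using $\hs-f_0\le w_0$, we get
\[
\hs-f_k\le\sum_{t=0}^k(4\sigma^{-t}w_k+d)N^t\one\le4Bw_k+Bd\le Lw_k .
\]
For the other direction let $m_j=\max\{0,\max(f_j-\hs)\}$. Then $m_0=0$, and \eqref{eq:id} gives $m_j\le m_{j-1}+\max\{0,d-w_j\}$. By \eqref{eq:B}, $w_j\ge(1+(k-j)/B)w_k$, so at most $5B^3$ indices $j\le k$ have $w_j<d$. Thus $m_k\le5B^3d\le Lw_k$, which proves the invariant.

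After $n$ accepted steps in all runs together, $Lw=C_0\sigma^n$, and so $\|f-\Vs\|_d\le2C_0\sigma^n$. Among the first $k$ evaluations of the execution, at least $k-K$ are accepted steps. Together with \eqref{eq:W}, this proves \eqref{eq:main}.

\medskip\noindent\emph{Step 2: the response function.}
For a scale $s>0$ and a real $t$, define
\[
M_{s,t}[y]=t+\min_a\{\Delta_a/s+\sigma^{-1}N_ay\}.
\]
By \eqref{eq:id},
\begin{equation}\label{eq:scale}
\frac{\hs-T_{\ls+ts}[f]}{s}=M_{s,t}\Big[\frac{\hs-f}{s/\sigma}\Big].
\end{equation}
Each entry of $M_{s,t}[y]$ is jointly concave and nondecreasing in $(t,y)$, and nonincreasing in $s$. For $y\ge0$ we have $t\le M_{s,t}[y]\le t+\sigma^{-1}Ny$. Assumption~\ref{as} therefore implies:
\begin{equation}\label{eq:box}
\text{any composition of maps $M_{s,t}$ with all $t\in[0,4]$ sends $[0,4]^{\cS}$ into $[0,4B]^{\cS}$.}
\end{equation}
For $c\in\mathbb R^I$ put
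\[
\Phi_s(c)=\big(M_{s,c_0}\circ M_{s/\sigma,c_1}\circ\dots\circ M_{s/\sigma^{I-1},c_{I-1}}\big)[0](z).
\]
This function is concave and nondecreasing in $c$, and nonincreasing in $s$. On $[0,4]^I$ it takes values in $[0,4B]$.

By \eqref{eq:scale}, replacing $(f_0,\ell_0)$ by $(\hs,\ls)$ in the definition of $\widetilde\Phi$ gives exactly $\Phi_{w_I}$. Nonexpansiveness and \eqref{eq:ref} then yield, for all $c$,
\begin{equation}\label{eq:cal}
|\widetilde\Phi(c)-\Phi_{w_I}(c)|\le\frac{\|f_0-\hs\|_\infty+I|\ell_0-\ls|}{w_I}\le\frac\eta3 .
\end{equation}
For a function $\Psi$ on $\mathbb R^I$, denote its affine interpolant at $c$ by
\[
A[\Psi,c](v)=\Psi(c)+\sum_{i<I}\frac{\Psi(c+re_i)-\Psi(c)}{r}\,v_i .
\]
Since $I\xi=r$, inequality \eqref{eq:cal} implies
\begin{equation}\label{eq:err1}
\big|A[\widetilde\Phi,c](v)-A[\Phi_{w_I},c](v)\big|\le\eta\qquad\text{if }\|v\|_\infty\le\xi .
\end{equation}

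\medskip\noindent\emph{Step 3: eras and good patterns.}
Every scale $w_k$ of every run belongs to the sequence $(C_0\sigma^n/L)_{n\ge0}$. Let $\overline\Phi_s\in[0,4B]$ be the average of $\Phi_s$ over $\Gamma^I$; it is nondecreasing along this sequence. Group the scales into \emph{eras} according to the value of $\lfloor\overline\Phi_s/(2Br^2)\rfloor$. Each era consists of consecutive scales, and there are at most $3/r^2$ eras. The eras depend on the MDP but not on the execution.

Fix an era $\cE$. Let $\Phi^-$ be $\Phi_s$ at its largest scale, and let $\Phi^+=\sup_{s\in\cE}\Phi_s$. Then $\Phi^-\le\Phi_s\le\Phi^+$ for $s\in\cE$. The supremum is a maximum or a monotone limit, so the average of $\Phi^+-\Phi^-$ over $\Gamma^I$ is at most $2Br^2$. For $c\in\Gamma^I$ define
\[
\phi_i(c)=2\Phi^+(c)-\Phi^-(c+re_i)-\Phi^-(c-re_i).
\]
Concavity of $\Phi^-$ gives
\begin{equation}\label{eq:phi}
\phi_i(c)\ge2\big(\Phi^+(c)-\Phi^-(c)\big)\ge0 .
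\end{equation}

To bound the average of $\phi_i$, fix all coordinates except the $i$th. Let $g(t)\ge0$ be the increase of $\Phi^-$ as that coordinate goes from $t$ to $t+r$. The increase over $[0,1]$ is at most $4B$, so concavity gives $g(2-r)\le4Br$. The second differences telescope:
\[
\frac1{|\Gamma|}\sum_{t\in\Gamma}\big(g(t-r)-g(t)\big)=r\big(g(2-r)-g(3-r)\big)\le4Br^2 .
\]
Adding twice the average of $\Phi^+-\Phi^-$ shows that $\phi_i$ has average at most $8Br^2$ over $\Gamma^I$. Call a pattern \emph{good for $\cE$} if
\[
\sum_{k=I}^{2I-1}\sum_{i<I}\phi_i(b^{(k)})\le16BI^2r^2 .
\]
Each $b^{(k)}$ is uniform on $\Gamma^I$. By Markov's inequality, at least half of all patterns are good for $\cE$.

We claim that a good pattern satisfies, for all $k\ge I$ and $s,s'\in\cE$,
\begin{equation}\label{eq:err2}
\big|\Phi_{s'}(b^{(k)}+v)-A[\Phi_s,b^{(k)}](v)\big|\le\eta\qquad\text{if }\|v\|_\infty\le\xi .
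\end{equation}
Write $c=b^{(k)}$ and $\psi(v)=\Phi_{s'}(c+v)-A[\Phi_s,c](v)$. The function $\psi$ is concave, and
\begin{align*}
\psi(-re_i)&=\Phi_{s'}(c-re_i)+\Phi_s(c+re_i)-2\Phi_s(c)\ge-\phi_i(c),\\
\psi(re_i)&=\Phi_{s'}(c+re_i)-\Phi_s(c+re_i)\ge\Phi_{s'}(c+re_i)+\Phi_s(c-re_i)-2\Phi_s(c)\ge-\phi_i(c).
\end{align*}
Hence $\psi(te_i)\ge-\phi_i(c)$ for $|t|\le r$. Let $\bar\phi=I^{-1}\sum_i\phi_i(c)\le16BIr^2$. If $\|v\|_\infty\le\xi=r/I$, then $v$ is the average of the points $Iv_ie_i$, so $\psi(v)\ge-\bar\phi$. By \eqref{eq:phi}, $2\psi(0)\le\bar\phi$, and therefore $\psi(v)\le2\psi(0)-\psi(-v)\le2\bar\phi$. Finally $32BIr^2\le\eta$, which proves \eqref{eq:err2}.

\medskip\noindent\emph{Step 4: a run with a good pattern lasts through its era.}
Assign each run to the era $\cE$ that contains its scale $w_I$. Call the run \emph{good} if its pattern is good for $\cE$. We show that a good run accepts every step $k\ge I$ with $w_k\in\cE$. Put
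\[
\varepsilon_j=\frac{\ell_j-\ls}{w_j},\qquad y_j=\frac{\hs-f_j}{w_j}.
\]
By \eqref{eq:scale}, $y_j=M_{w_j,b_j+\varepsilon_j}[y_{j-1}]$. By \eqref{eq:ref}, $0\le y_0\le1$, and $|\varepsilon_j|\le\xi$ for $j\le I$.

Suppose that $k\ge I$ and $|\varepsilon_j|\le\xi$ for all $j\le k$. Then $b_j+\varepsilon_j\in[1,4]$, and \eqref{eq:box} gives $0\le y_j\le4B$ for $j\le k$. For $1\le j\le k$, both $\hs-f_j$ and $\hs-f_{j-1}^\circ$ thus have entries in $[0,4Bw_{j-1}]$, and $|\ell_j-\ell_{j-1}|\le2\xi w_{j-1}$. So steps $1,\dots,k$ are accepted. It remains to prove $|\varepsilon_{k+1}|\le\xi$ when $w_k\in\cE$.

We first show that only the last $I$ levels matter. Set $y'_{k-I}=0$ and $y'_j=M_{w_j,b_j+\varepsilon_j}[y'_{j-1}]$ for $k-I<j\le k$. For these $j$ we have $1\le y'_j\le y_j\le4B$. Also
\[
y'_k(z)=\Phi_{w_k}(b^{(k)}+v),\qquad v=(\varepsilon_k,\varepsilon_{k-1},\dots,\varepsilon_{k-I+1}).
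\]
Suppose $y_j-y'_j\le\theta y'_j$, as holds with $\theta=4B$ at $j=k-I+1$. At a state $x$, let $a$ attain the minimum that defines $y'_{j+1}(x)$. Then
\[
(y_{j+1}-y'_{j+1})(x)\le\theta\sigma^{-1}(N_ay'_j)(x)\le\theta\big(y'_{j+1}(x)-1\big)\le\theta\Big(1-\frac1{4B}\Big)y'_{j+1}(x).
\]
Applying this $I-1$ times and using \eqref{eq:I}, we obtain
\begin{equation}\label{eq:err3}
\big|y_k(z)-\Phi_{w_k}(b^{(k)}+v)\big|\le16B^2\Big(1-\frac1{4B}\Big)^{I-1}\le\eta .
\end{equation}

Since $f_k(z)=-w_ky_k(z)$ and $\sigma^iw_{k-i}=w_k$, the update \eqref{eq:est} can be written as
\[
\Big(\sum_iq_{k,i}\Big)(\ell_{k+1}-\ls)=w_k\Big(A[\widetilde\Phi,b^{(k)}](v)-y_k(z)\Big).
\]
The sum on the left is at least $1$. Combine \eqref{eq:err1}, \eqref{eq:err2} with $(s,s')=(w_I,w_k)$, and \eqref{eq:err3}. The result is
\[
|\ell_{k+1}-\ls|\le3\eta w_k=\xi w_k/B\le\xi w_{k+1},
\]
which completes the induction.

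\medskip\noindent\emph{Step 5: counting.}
If a good run ever ends, Step~4 shows that $w$ is then at most the smallest scale of its era. All later runs therefore belong to later eras, and there are at most $3/r^2$ good runs. The era of a run is determined before its pattern is drawn. So each run, conditionally on the past, is good with probability at least $1/2$. Summing over runs shows that their expected number is at most $6/r^2=O(B^4I^4)$.

Apart from its accepted steps, a run spends $I^2(I+1)$ evaluations on calibration and at most one on a rejected step. By Lemma~\ref{lem:br} and $\sigma\ge1/B$, refinement costs
\[
O\Big(B\ln\frac{BLI}{\eta\sigma^I}\Big)=O(BI\ln B)=O(I^3).
\]
Hence $\Ex K=O(B^4I^7)=O(B^{11}\ln^7B)=O(B^{12})$.

Finally, suppose the patterns are taken cyclically. The runs assigned to one era are consecutive, and any $r^{-I}$ consecutive patterns include one that is good for that era. There are then at most $3r^{-I-2}$ runs, so $K\le\exp(O(B\ln^2B))$. \hfill$\square$

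\end{document}
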